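\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\BR}{\mathrm{BR}_{T,m}}
\newcommand{\ASG}{\mathrm{ASG}}
\newcommand{\hmu}{\widehat{\mu}}

\title{Counting Failures: A Short Proof of the Regret Bound\\ for Annealed Softmax Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax action selection on empirical means keeps no record of uncertainty, yet \citet{overman2026} proved that it has Bayes regret $\tilde O(m+T/m)$ over $T$ rounds of an $m$-armed Bernoulli bandit whose prior has a linear upper tail. This paper gives a short, self-contained proof of their theorem, including its bound for arbitrary temperature schedules. The original proof estimates how often each suboptimal arm is pulled. We count observed failures instead. An arm with a high empirical mean has, by definition, failed rarely, so a deterministic count replaces the concentration bounds and the integration over the prior. An order statistic then replaces the high-probability event that many arms are good. The resulting bound is stronger: it has explicit constants, needs only a lower bound on the prior's tail, holds for all rewards in $[0,1]$, and gives $O(m+T/m)$ with no logarithmic factor under a schedule that does not depend on $T$.
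\end{abstract}

\section{Introduction}
\label{sec:introduction}

A simple way to act under unknown rewards is to sample each action with a probability that grows exponentially in its observed average reward. Such a rule cannot tell a well-measured action from one that has been tried once. With few actions this is a real defect, and a monotone temperature schedule does not repair it \citep{cesabianchi2017}.

With many actions the picture changes. Motivated by reinforcement learning with verifiable rewards, \citet{overman2026} showed that the rule is nearly optimal when the number of arms is of order $\sqrt T$ and the prior makes near-perfect arms reasonably common. Their proof classifies arms by their \emph{true} means and controls how far the empirical means stray from them, in both directions. The policy, however, sees only empirical means. How much of this estimation theory does the result need?

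\subsection{An accounting lens: failures in place of pulls}

Bayes regret is at most the expected number of failures, that is, of rounds with reward zero. An arm's empirical mean is an exact record of its failures. If the arm is pulled while its empirical mean is at least $1-a$, then at most a fraction $a$ of its earlier pulls failed, whatever its true mean. Applying this to the last such pull of each of the $m$ arms gives, on every sample path,
\begin{equation}\label{eq:idea}
\#\{\text{failures}\}\ \le\ m+aT+\#\{\text{pulls of an arm with empirical mean below }1-a\}.
\end{equation}
There is thus no need to ask how long a poor arm can look good. For as long as it looks good, it has delivered good rewards.

Because \eqref{eq:idea} is deterministic, $a$ may be chosen with hindsight. Rank the arms by the lowest value their running average would ever take, and place $1-a$ a distance $\delta$ below the $\lceil m\delta\rceil$-th best of these values. A fraction $\delta$ of the arms then exceeds the level $1-a$ by at least $\delta$ at all times, so softmax seldom selects an arm below it. It remains only to bound $\E[a]$, a quantity that does not involve the policy.

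\subsection{Main results and contributions}

Carrying out this plan gives the following.

\begin{enumerate}
\item \emph{A short proof at full strength.} We prove the main theorem of \citet{overman2026}, restated as Theorem~\ref{thm:ob}, for every schedule and threshold that it covers. Two short lemmas, both proved here, take the place of seven. The only outside facts used are the quantile coupling and the mean of a uniform order statistic.

\item \emph{A sharper bound.} The proof yields Theorem~\ref{thm:main}, which has no $m\log(1/\delta)$ term and gives regret $O(m+T/m)$ for a horizon-free schedule.

\item \emph{Weaker assumptions.} We use neither the upper bound on the prior's tail nor the monotonicity of the schedule. The same argument covers rewards in $[0,1]$, the greedy policy, and every tail exponent $\beta>0$.
\end{enumerate}

\subsection{Paper organization}

Section~\ref{sec:related} describes the earlier work on which the argument draws. Sections~\ref{sec:setup} and~\ref{sec:algorithms} fix the model and the policies. The theorems are in Section~\ref{sec:results}, and Section~\ref{sec:discussion} compares the old proof with the new one. Appendix~\ref{sec:proofs} contains all proofs.

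\section{Related Work}
\label{sec:related}

The ingredients of the proof have precedents in several areas. What we contribute is the observation that a pathwise failure count, applied at a random level, makes most of the existing analysis unnecessary.

\paragraph{Boltzmann exploration with many arms.}
The theorem is due to \citet{overman2026}, and theirs is the only earlier proof of it that we know. We keep one of its ideas: $r$ arms with high scores enlarge the softmax denominator and reduce the ``leakage'' to low-scoring arms by a factor $r$ (their Lemma~A.5). This one-line estimate reappears as \eqref{eq:leak}.

\paragraph{Greedy policies and running minima.}
\citet{bayati2020} obtained the rate $\tilde O(m+T/m)$ for the greedy policy by finding an arm whose running average never falls below a fixed level; they bound the probability of that event with Lundberg's inequality. \citet{jedor2021} developed a frequentist version. The minimum of a running average serves as a random boundary in the analysis of greedy ranking and selection by \citet{li2023}, and \citet{zhou2026} use score minima to study regularized greedy policies with a fixed number of arms. Our variables $Z_i$ are these minima, written in terms of failures.

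\paragraph{Failures in infinite-armed bandits.}
Measuring performance by observed failures is standard when there are infinitely many arms \citep{berry1997,bonald2013,chan2018}. Those papers design rules that discard an arm when it misses a target, and they balance about one failure per arm tried against the failure rate of the arm retained. The terms $m+aT$ in \eqref{eq:idea} express the same balance for a policy that has no target and never discards an arm.

\paragraph{Maximal inequalities.}
Inequality \eqref{eq:maximal} is the i.i.d.\ case of the classical maximal ergodic inequality. The proof we include is that of \citet{garsia1965}; see \citet{steele2015} for an exposition.

\section{Problem Setup}
\label{sec:setup}

We work in the model of \citet{overman2026} and largely keep their notation. In particular, $T\ge m\ge1$ are integers and $[m]=\{1,\dots,m\}$.

\subsection{Many-armed Bayesian Bernoulli bandit}

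The arms $i\in[m]$ are generated independently. Arm $i$ receives a mean $\mu_i$ drawn from a prior $\Gamma$ on $[0,1]$ and, given $\mu_i$, a sequence $X_{i,1},X_{i,2},\dots$ of i.i.d.\ $\mathrm{Bernoulli}(\mu_i)$ rewards. In round $t$ the policy uses the history $\mathcal F_{t-1}$ and its own independent randomness to choose an arm $A_t$, and collects that arm's next unused reward. We write $N_i(t)$ for the number of pulls of arm $i$ in the first $t$ rounds.

\subsection{Prior regularity}

\begin{definition}[$\beta$-regular prior]\label{def:regular}
Let $\beta>0$. The prior $\Gamma$ is \emph{$\beta$-regular}, with constants $0<c_0\le C_0<\infty$ and $\varepsilon_0\in(0,1)$, when
\[
c_0\varepsilon^\beta\ \le\ \Gamma([1-\varepsilon,1])\ \le\ C_0\varepsilon^\beta
\qquad(0<\varepsilon\le\varepsilon_0).
\]
If only the first inequality is required, we call $\Gamma$ \emph{lower $\beta$-regular}.
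\end{definition}

\subsection{Bayes regret and observed failures}

Let $Y_{i,s}:=1-X_{i,s}$, and let $F_i(t):=\sum_{s=1}^{N_i(t)}Y_{i,s}$ be the number of failures of arm $i$ in the first $t$ rounds. Given the means, the history and $A_t$, round $t$ is a failure with probability $1-\mu_{A_t}$. The \emph{Bayes regret} of a policy $\pi$ therefore satisfies
\begin{equation}\label{eq:surrogate}
\BR(\pi):=\E\sum_{t=1}^T\Big(\max_{i\in[m]}\mu_i-\mu_{A_t}\Big)
\ \le\ \E\sum_{t=1}^T(1-\mu_{A_t})
\ =\ \E\sum_{i=1}^m F_i(T).
\end{equation}

\subsection{Empirical means}

Once arm $i$ has been pulled, its \emph{score} is its empirical mean,
\[
\hmu_{i,t}:=1-\frac{F_i(t)}{N_i(t)}.
\]

\paragraph{Asymptotic notation.}
Constants in $O(\cdot)$ may depend on the prior's regularity constants and on fixed tuning constants, but not on $m$ or $T$. The notation $\tilde O(\cdot)$ also allows powers of $\log m$ and $\log T$.

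\section{Algorithms}
\label{sec:algorithms}

Both policies begin with one pull of each arm, so that $A_t=t$ for $t\le m$. They differ in how they use the scores afterwards.

\subsection{Greedy baseline}

In each round $t>m$, Greedy pulls an arm that maximizes $\hmu_{i,t-1}$, with any tie-breaking rule.

\subsection{Annealed Softmax Greedy}

Annealed Softmax Greedy (ASG) takes a deterministic schedule of inverse temperatures $\eta_t\ge0$. In each round $t>m$ it draws $A_t$ according to
\begin{equation}\label{eq:softmax}
\P(A_t=i\mid\mathcal F_{t-1})=\frac{\exp(\eta_t\hmu_{i,t-1})}{\sum_{j=1}^m\exp(\eta_t\hmu_{j,t-1})}.
\end{equation}

\paragraph{Concrete schedules.}
For constants $\delta_0\in(0,1]$, $A>0$ and $c_\eta>1$, the schedule of \citet{overman2026} is
\begin{equation}\label{eq:schedule}
\eta_t=\frac{c_\eta}{\delta}\log(t\vee2),
\qquad
\delta=\min\Big\{\delta_0,\ \frac{A\log(T\vee2)}{m}\Big\}.
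\end{equation}
We also consider $\eta_t=2m\log(t\vee2)$, which requires no knowledge of the horizon or the prior.

\section{Main Results}
\label{sec:results}

We first record the statement to be proved.

\begin{theorem}[{\citealp[Theorem~5.2]{overman2026}}]\label{thm:ob}
Let $\Gamma$ be $1$-regular and let $0<\delta_0\le\min\{1/8,\varepsilon_0/8\}$. There are $c,C>0$, depending only on $(c_0,C_0,\varepsilon_0)$, such that for all $\delta\in(0,\delta_0]$ and all nonnegative nondecreasing schedules,
\begin{equation}\label{eq:ob}
\BR(\ASG)\le C\bigg[m+T\delta+m\big(1+\log(1/\delta)\big)+\frac1\delta\sum_{t=1}^Te^{-\eta_t\delta}+Te^{-cm\delta}\bigg].
\end{equation}
Under the schedule \eqref{eq:schedule} with $A>1/c$, the Bayes regret is $\tilde O(m+T/m)$, which is $\tilde O(\sqrt T)$ when $m=\Theta(\sqrt T)$.
\end{theorem}

\subsection{Counting failures gives a bound without logarithms}

Our argument leads to a bound with four terms. The first allows one failure per arm. The second pays for a margin $\delta$ below the scores of the leading $\lceil m\delta\rceil$ arms. The third pays for the distance of those scores from $1$. The fourth counts the rounds in which softmax selects an arm beyond the margin.

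\begin{theorem}[ASG Bayes regret, explicit form]\label{thm:main}
Let $\Gamma$ be lower $1$-regular and put $\kappa:=c_0\varepsilon_0/4$. For all $\delta\in(0,1]$ and all nonnegative schedules,
\begin{equation}\label{eq:main}
\BR(\ASG)\ \le\ m+T\delta+\frac T\kappa\Big(\delta+\frac1m\Big)+\frac1\delta\sum_{t=m+1}^Te^{-\eta_t\delta}.
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] the bound \eqref{eq:ob} holds with $c=1$ and $C=1+2/\kappa$;
\item[(ii)] the schedule \eqref{eq:schedule}, with any $A>0$, gives $\BR(\ASG)=O\big(m+T\log(T\vee2)/m\big)$;
\item[(iii)] the schedule $\eta_t=2m\log(t\vee2)$ gives $\BR(\ASG)\le m+1+(1+2/\kappa)\,T/m$.
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:count}--\ref{app:main}. Parts (i) and (ii) contain Theorem~\ref{thm:ob}. For $m=\Theta(\sqrt T)$, part (iii) gives $O(\sqrt T)$. This matches, up to a constant, the lower bound $\Omega(\min\{m,\sqrt T\})$ that \citet{bayati2020} prove for all policies under a $1$-regular prior with a density.

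The next two remarks are proved in Appendix~\ref{app:extensions}.

\begin{remark}[Greedy and bounded rewards]\label{rem:greedy}
Under the same hypothesis on the prior,
\[
\BR(\mathrm{Greedy})\le m+\frac{T}{\kappa(m+1)}.
\]
This bound and Theorem~\ref{thm:main} remain true when $\mathrm{Bernoulli}(\mu)$ is replaced by any reward law $P_\mu$ on $[0,1]$ with mean $\mu$.
\end{remark}

\begin{remark}[General $\beta$]\label{rem:beta}
If $\Gamma$ is lower $\beta$-regular, then for all $\delta\in(0,1]$ and all nonnegative schedules,
\[
\BR(\ASG)\le m+T\delta+C_\beta T\Big(\delta^\beta+\frac1m\Big)^{1/\beta}+\frac1{\delta^\beta}\sum_{t=m+1}^Te^{-\eta_t\delta},
\]
where $C_\beta$ depends only on $(\beta,c_0,\varepsilon_0)$. The choice $\delta=m^{-1/\beta}$ and $\eta_t=2m^{1/\beta}\log(t\vee2)$ gives $O(m+Tm^{-1/\beta})$ for every $\beta>0$. The extension outlined in \citet[Remark~5.3]{overman2026} has an additional term of order $m\delta^{-(1-\beta)}$ when $\beta<1$; no such term arises here.
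\end{remark}

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:compare} sets the two proofs side by side. The main saving is in its first row. To bound the pulls of an arm, one must separate its true mean from a threshold, at a cost that diverges as the two approach each other. That cost then has to be integrated against the prior, which is the source of both the term $m\log(1/\delta)$ and the assumption involving $C_0$. The failure count never refers to the true mean, so all of these steps disappear. The second saving comes from fixing the \emph{number} of reference arms and letting their level be random. There are then always enough of them, and no exceptional event has to be carried through the argument.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.22\textwidth}p{0.42\textwidth}p{0.29\textwidth}@{}}
\toprule
Task & \citet{overman2026} & This paper\\
\midrule
Poor arms that look good & Hoeffding series, pull-count decomposition and integration by parts (their Lemmas A.6--A.8); arms split by true mean & One deterministic count (Lemma~\ref{lem:count})\\
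\addlinespace
One arm stays good & Crossing bound imported from \citet{bayati2020}, resting on Lundberg's inequality (their Lemmas A.2--A.3) & Garsia's argument, given in full (Lemma~\ref{lem:floor})\\
\addlinespace
Many arms stay good & Chernoff bound with two cases (their Lemma A.4); regret split by a good event & Mean of an order statistic (Lemma~\ref{lem:floor})\\
\addlinespace
Softmax leakage & Denominator bound (their Lemma A.5) & The same bound, \eqref{eq:leak}\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}
\label{tab:compare}
\end{table}

The method has a clear limitation. The maximal inequality is effective because the best means approach the largest possible reward, so that the losses of a good arm are nonnegative and have small mean. With Gaussian noise, or with a prior whose support ends below $1$, Lemma~\ref{lem:floor} is unavailable, and we claim no rate in those settings. We also do not treat the variants without initialization that \citet{overman2026} propose. For them, a natural next step is a version of \eqref{eq:idea} that charges only the arms actually tried.

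\appendix

\section{Proofs}
\label{sec:proofs}

The first lemma below involves no probability, and the second involves no policy. The softmax rule enters only when the two are combined.

\subsection{A pathwise count of failures}

\begin{lemma}[Failure count]\label{lem:count}
For $a\ge0$, let $L(a)$ be the number of rounds $t\in\{m+1,\dots,T\}$ with $\hmu_{A_t,t-1}<1-a$. On every sample path of a policy that begins by pulling each arm once, and for every $a\ge0$,
\[
\sum_{i=1}^mF_i(T)\ \le\ m+aT+L(a).
\]
\end{lemma}

\begin{proof}
Consider the last pull of arm $i$ that is not counted in $L(a)$; there is one, since the initial pull is not counted. Just before it, the arm either had not been pulled or had score at least $1-a$, so it had at most $aN_i(T)$ failures. That pull adds at most one failure. Each later pull of the arm adds at most one and is counted in $L(a)$. Now sum over $i$, using $\sum_iN_i(T)=T$.
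\end{proof}

\subsection{A score floor from order statistics}

Define the worst running failure rate of arm $i$ by
\[
Z_i:=\sup_{n\ge1}\frac1n\sum_{s=1}^nY_{i,s}\ \in[0,1].
\]
The $Z_i$ are i.i.d., and the score of arm $i$ is never below $1-Z_i$. Write $Z_{(1)}\le\dots\le Z_{(m)}$ for their ordered values.

\begin{lemma}[Expected floor]\label{lem:floor}
If $\Gamma$ is lower $1$-regular and $\kappa=c_0\varepsilon_0/4$, then $\E Z_{(r)}\le\dfrac{r}{\kappa(m+1)}$ for all $r\in[m]$.
\end{lemma}

\begin{proof}
Fix $i$ and $x\in(0,1]$. Let $D_n:=\max_{0\le k\le n}\sum_{s=1}^k(Y_{i,s}-x)\ge0$, and let $D_n'$ be the same maximum for the shifted sequence $Y_{i,2},Y_{i,3},\dots$. Then
\[
D_n\ \le\ Y_{i,1}+D_n'-x\,\mathbf 1\{D_n>0\}.
\]
Indeed, if $D_n=0$ the right side is nonnegative, and otherwise the maximizing sum is nonempty and we split off its first term. Given $\mu_i$, the bounded variables $D_n$ and $D_n'$ have the same law, so $x\,\P(D_n>0\mid\mu_i)\le1-\mu_i$. The events $\{D_n>0\}$ increase to $\{Z_i>x\}$, whence
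\begin{equation}\label{eq:maximal}
\P(Z_i>x\mid\mu_i)\ \le\ \frac{1-\mu_i}{x}.
\end{equation}

With probability at least $2\kappa x$ we have $1-\mu_i\le\varepsilon_0x/2$, which makes the right side of \eqref{eq:maximal} at most $1/2$. Thus $\P(Z_i\le x)\ge\kappa x$ for all $x\in(0,1]$. As $Z_i\le1$, the quantile coupling gives $Z_i\le U_i/\kappa$ with $U_1,\dots,U_m$ independent and uniform on $[0,1]$. Hence $\E Z_{(r)}\le\E U_{(r)}/\kappa=r/(\kappa(m+1))$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:ob}}
\label{app:main}

\begin{proof}
Fix $r\in[m]$. For $t>m$, let $s_t$ be the $r$-th largest of the scores $\hmu_{1,t-1},\dots,\hmu_{m,t-1}$, and call round $t$ a \emph{leak} if $\hmu_{A_t,t-1}<s_t-\delta$. By \eqref{eq:softmax} and $\eta_t\ge0$,
\begin{equation}\label{eq:leak}
\P(\text{round $t$ is a leak}\mid\mathcal F_{t-1})\ \le\ \frac{m\,e^{\eta_t(s_t-\delta)}}{r\,e^{\eta_ts_t}}\ =\ \frac mr\,e^{-\eta_t\delta}.
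\end{equation}
Since $s_t\ge1-Z_{(r)}$, every round counted in $L(Z_{(r)}+\delta)$ is a leak. Apply Lemma~\ref{lem:count} on each sample path with $a=Z_{(r)}+\delta$, take expectations, and use \eqref{eq:surrogate}:
\begin{equation}\label{eq:master}
\BR(\ASG)\ \le\ m+T\delta+T\,\E Z_{(r)}+\frac mr\sum_{t=m+1}^Te^{-\eta_t\delta}.
\end{equation}
Take $r=\lceil m\delta\rceil\in[m]$. Then $\delta\le r/m\le\delta+1/m$, and Lemma~\ref{lem:floor} gives \eqref{eq:main}.

The three special cases follow by substitution.

(i) From $1\le m\delta+e^{-m\delta}$ we get $T/m\le T\delta+Te^{-m\delta}$. Inserting this in \eqref{eq:main} gives \eqref{eq:ob} with $c=1$ and $C=1+2/\kappa$, even without the nonnegative term $m(1+\log(1/\delta))$.

(ii) Under \eqref{eq:schedule}, the sum in \eqref{eq:main} is at most $\sum_{t\ge2}t^{-c_\eta}\le1/(c_\eta-1)$. Moreover $T\delta\le AT\log(T\vee2)/m$ and $1/\delta\le1/\delta_0+m/(A\log2)$.

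(iii) Take $\delta=1/m$. The last term of \eqref{eq:main} is then at most $m\sum_{t>m}t^{-2}\le1$.

Theorem~\ref{thm:ob} follows from (i) and (ii).
\end{proof}

\subsection{Proofs of Remarks~\ref{rem:greedy} and~\ref{rem:beta}}
\label{app:extensions}

\begin{proof}[Proof of Remark~\ref{rem:greedy}]
After initialization, Greedy always pulls an arm with score at least $1-Z_{(1)}$, so $L(Z_{(1)})=0$. The bound follows from \eqref{eq:surrogate} and Lemmas~\ref{lem:count} and~\ref{lem:floor}. For general rewards, read $F_i(t)$ as the cumulative loss of arm $i$. The proofs use only that the arms are i.i.d.\ and that, given $\mu_i$, the $Y_{i,s}$ are i.i.d.\ in $[0,1]$ with mean $1-\mu_i$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:beta}]
Inequalities \eqref{eq:maximal} and \eqref{eq:master} hold for every prior. The last paragraph of the proof of Lemma~\ref{lem:floor} now gives $\P(Z_i\le x)\ge\kappa_\beta x^\beta$ on $(0,1]$, with $\kappa_\beta:=(c_0/2)(\varepsilon_0/2)^\beta$, and hence a coupling in which $Z_i\le(U_i/\kappa_\beta)^{1/\beta}$. Let $k:=\lceil1/\beta\rceil$. Since $U_{(r)}$ has the $\mathrm{Beta}(r,m+1-r)$ law,
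\[
\E U_{(r)}^k=\prod_{j=0}^{k-1}\frac{r+j}{m+1+j}\le\Big(\frac{kr}{m}\Big)^k.
\]
Jensen's inequality yields $\E Z_{(r)}\le C_\beta(r/m)^{1/\beta}$ with $C_\beta:=(k/\kappa_\beta)^{1/\beta}$. Substitute this in \eqref{eq:master} with $r=\lceil m\delta^\beta\rceil$.
\end{proof}

\end{document}
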